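\documentclass{amsart}
\usepackage{amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\HC}{\mathrm{H}_C}
\newcommand{\rmP}{\mathrm{P}}
\newcommand{\rmQ}{\mathrm{Q}}
\newcommand{\rmR}{\mathrm{R}}
\newcommand{\bP}{\overleftarrow{\mathrm{P}}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\mathrm{d}}

\title[SGMs for random fields with non-Gaussian noise]{Dimension-free entropic convergence of score based generative models for random fields with non-Gaussian noise}
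\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove dimension-free entropic convergence bounds for score based generative models on a Hilbert space, when the noising diffusion has a non-Gaussian equilibrium. Its potential is assumed convex, or more generally semiconvex, with no smoothness and no upper bound on the Hessian. Laplace priors, convex constraints and double-well Gibbs measures are covered. The bounds concern the law of the whole random field and require only finite relative entropy of the data. For log-concave noise, the discretization error with step $h$ is at most a universal constant times the entropy dissipated up to time $h$. This extends and sharpens a theorem of Greco for Gaussian noise and finite-dimensional marginals. The main ingredient, obtained by optimal transport, is that the score is almost conserved along noising trajectories. It also shows that the score is approximated by a simple conditional expectation. Two examples show that the order in $h$ is optimal and that semiconvexity cannot be dropped.
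\end{abstract}

\maketitle

\section{Introduction}

A score based generative model (SGM) \cite{Song} turns samples of a data law $\mu$ into noise by running an ergodic diffusion, and produces new samples by running an approximation of that diffusion backwards. If the noise has law $\m=e^{-U}\dd x$ on $\R^n$, the natural forward process is
\begin{equation}\label{eq:fwd}
\dd X_t=-\tfrac12\nabla U(X_t)\,\dd t+\dd B_t,\qquad X_0\sim\mu .
\end{equation}
Let $\mu_t=\rho_t\m$ be the law of $X_t$ and let $V_t=\nabla\log\rho_t$ be the relative score. The time reversal of \eqref{eq:fwd} on $[0,T]$ solves
\begin{equation}\label{eq:bwd}
\dd \bar X_s=\bigl(-\tfrac12\nabla U+V_{T-s}\bigr)(\bar X_s)\,\dd s+\dd B_s .
\end{equation}
The sampler starts \eqref{eq:bwd} from $\m$ and replaces the score by an estimate, which is evaluated once per time step and kept frozen during the step. We denote the law of its output by $\hat\mu$. Its quality is expressed through the relative entropy $\sH_t=\sH(\mu_t|\m)$ and the Fisher information $I_t=\E|V_t(X_t)|^2$.

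Greco \cite{Gre} formulated this model with Dirichlet forms on a Hilbert space, for a Gaussian measure $\m$. He identified the score with a conditional expectation. Adapting \cite{CDG}, he then showed that the model built on any finite set of modes, with step $h$ and mean-square score error $\varepsilon^2$, has entropic error at most\footnote{The Fisher information of \cite{Gre} is $I_0/4$. The scheme printed there has a factor $e^{(T-t_j)/2}$ where the score identity gives $e^{-(T-t_j)/2}$, and the accuracy assumption omits the weights that convert an error on the conditional mean into an error on the score. We read both as the proof in \cite{Gre} uses them.}
\begin{equation}\label{eq:greco}
e^{-T/2}\sH_0+T\varepsilon^2+\tfrac12\,h\max\{4,h\}\,I_0 .
\end{equation}
He left open the convergence of the whole field, and the use of non-Gaussian noise adapted to features of the data such as sparsity. In $\R^n$, an extension of bounds like \eqref{eq:greco} to nonlinear drifts was conjectured in \cite[Section 1]{CDG}. The choice of noise matters most in infinite dimensions: a field with independent Laplace coefficients is singular with respect to the Gaussian field of the same covariance, and \eqref{eq:greco} is then infinite.

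This article answers both questions under a lower bound on the Hessian of $U$.

\subsection{The point of view of optimal transport}
By Girsanov's theorem, freezing the score costs the mean-square oscillation of $V_t(X_t)$ over each step. The usual way to estimate it is It\^o's formula along \eqref{eq:bwd},
\[
\dd V=\tfrac12\nabla^2U\,V\,\dd s+\nabla V\,\dd B_s,
\]
combined with Bochner's identity $-I_t'=\E[|\nabla V|_{\mathrm{HS}}^2+\langle V,\nabla^2U\,V\rangle]$. The identity controls the martingale term. It does not control the size of the drift unless $\nabla^2U$ is bounded above, and for a Laplace density or a reflecting wall $\nabla^2U$ is not even a function.

We do not estimate this drift. Suppose that $U$ is convex and that $I_t$ is almost constant on some interval. Then $(\mu_t)$ is almost a Wasserstein geodesic there. It follows that every coupling of two of these laws with almost minimal cost moves points in the direction of the score, at both of its ends. One such coupling is obtained by driving, with the same Brownian motion, the process $X$ and the Langevin diffusion that keeps $\mu_r$ stationary, for a fixed time $r$. So it suffices to follow the score along the latter process. That process is reversible, and the oscillation of $V_r$ along it is bounded by $\nabla V_r$ alone.

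\subsection{Main contributions}
Section~\ref{sec:noise} sets up the noising dynamics on a Hilbert space. The main hypothesis is that the finite-dimensional marginals of $\m$ have potentials with Hessian at least $-\Lambda$. In this summary we take $\Lambda=0$, so that $\m$ is log-concave. The symbol $\lesssim$ hides universal constants, and $|\cdot|$ is the Cameron--Martin norm of the driving Brownian motion.

In Section~\ref{sec:score} we prove (Theorem~\ref{thm:score}) that for $t>4h$ and $|s-t|\le h$,
\[
\E|V_s(X_s)-V_t(X_t)|^2+\E\Bigl|V_t(X_t)-\frac{\E[X_{t-h}-X_{t+h}\,|\,X_t]}{h}\Bigr|^2\lesssim I_{t-4h}-I_{t+4h}.
\]
The second estimate is the non-Gaussian counterpart of the score identity of \cite{Gre}. It allows the model to be trained by regression on forward trajectories, as described in Section~\ref{sec:scheme}.

Our main result is Theorem~\ref{thm:main}. For the law of the whole field and a uniform grid, it gives
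\begin{equation}\label{eq:intro}
\sH(\mu|\hat\mu)\le \sH_T+T\varepsilon^2+K\,(\sH_0-\sH_h)
\end{equation}
with $K$ universal. The last term vanishes as $h\downarrow0$ whenever $\sH_0<\infty$, and it is at most $KhI_0/2$. On a geometric grid with $M$ steps it can be replaced by
\[
\frac{2K\sH_0}{M}\log\Bigl(1+\frac{TI_0}{\sH_0}\Bigr).
\]
Our general constant $K$ is large. For Gaussian noise $K=2$, and \eqref{eq:intro} yields $e^{-T}\sH_0+T\varepsilon^2+hI_0$, which improves on \eqref{eq:greco}. Proposition~\ref{prop:sharp} shows that the order $hI_0$ is attained by a log-concave noise, and that no such bound holds without a curvature assumption.

\subsection{Comparison with existing literature}
The closest works are \cite{Gre} and the paper of Conforti, Durmus and Gentiloni Silveri \cite{CDG}. The latter proves the $hI_0$ bound in $\R^n$ for the Ornstein--Uhlenbeck (OU) process and its kinetic version. It also gives a bound that is logarithmic in $I_0$ and linear in the dimension. The Girsanov decomposition we use comes from \cite{CCL}, and geometric grids appear in \cite{BDDD,CDG}. For Gaussian noise, Koike \cite{Koi} recovers and refines these results through the F\"ollmer process, and \cite{ABZ} obtains entropy-based dimension-free bounds. Our Gaussian statement rests on the same martingale property of the score as these papers and is an elementary refinement of them.

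Faster rates in the step size are known \cite{JZ,WZ}, as are high-accuracy samplers \cite{CCDR}. Their guarantees involve a dimension or regularity constants, and they are not comparable with ours. Infinite-dimensional models are also analysed in \cite{PMRW,PP}.

Beyond Gaussian noise, reflected models appear in \cite{LE} and their statistical error is studied in \cite{HST}. A general framework for denoising Markov models is given in \cite{RRY}, and \cite{XZ} proves bounds on manifolds that are polynomial in the dimension. For smooth coefficients the score can be represented exactly with Malliavin weights \cite{Mir}. We know of no earlier discretization bound for non-Gaussian noising diffusions that is free both of the dimension and of upper bounds on $\nabla^2U$.

Several of our tools are borrowed. The transport inequalities are those of \cite{OV,CE,AGS}. Trajectorial forms of entropy dissipation were developed in \cite{FJ,KST}. The stationary Langevin diffusion is the ``corrector'' of \cite{Song}, used here only inside a proof. The symmetric difference of $X$ is a finite-step form of Nelson's current velocity \cite{Nel}. The passage to infinite dimensions is a Mosco convergence argument in the spirit of \cite{KuS,ASZ}. What is new is the coupling argument behind Theorem~\ref{thm:score}(c), and its consequences.

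\section{Noising dynamics with a non-Gaussian equilibrium}\label{sec:noise}

Let $\rmH$ be a separable Hilbert space and $C$ a positive definite trace class operator, with eigenvalues $C_\ell$ and orthonormal eigenvectors $Y_\ell$, $\ell\ge1$. The operator $C$ is the covariance of the driving Brownian motion. Its Cameron--Martin space $\HC=C^{1/2}\rmH$ has the orthonormal basis $e_\ell=C_\ell^{1/2}Y_\ell$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ always refer to this space. The coordinates of $x\in\rmH$ are $x^\ell=C_\ell^{-1/2}\langle x,Y_\ell\rangle_\rmH$. Let $\Cyl$ be the set of functions $u=F(x^1,\dots,x^n)$ with $F\in C_b^\infty(\R^n)$, and put $\nabla u=\sum_\ell\partial_\ell F\,e_\ell$.

\begin{assumption}\label{ass:m}
The probability measure $\m$ on $\rmH$ and the number $\Lambda\ge0$ satisfy the following.
\begin{enumerate}
\item[(i)] For all large $n$ (for $n=\dim\rmH$ if this is finite), the law of $(x^1,\dots,x^n)$ has a density $e^{-U}$ such that $U+\frac\Lambda2|\cdot|^2\colon\R^n\to(-\infty,+\infty]$ is convex.
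\item[(ii)] Each $|x^\ell|$ has a finite exponential moment of some positive order.
\item[(iii)] The operator $\nabla$ on $\Cyl$ is closable from $L^2(\m)$ to $L^2(\m;\HC)$.
\end{enumerate}
\end{assumption}

The Gaussian measure $\cN(0,C)$ of \cite{Gre} satisfies the assumption with $\Lambda=0$. Condition (ii) is automatic when $\Lambda=0$. Condition (iii) is what is needed for the dynamics to exist. It holds if, for each $\ell$, almost every conditional law of $\m$ on a line parallel to $e_\ell$ has a density that is continuous and positive on an open interval and vanishes elsewhere \cite{AR90}, \cite[Section II.3]{MR}. In finite dimensions it therefore follows from (i). Further examples are given in Section~\ref{sec:sphere}.

We recall some standard facts from \cite{AR91} and \cite[Chapters IV--VI]{MR}. The closure of
\[
\cE(u,v)=\frac12\int\langle\nabla u,\nabla v\rangle\,\dd\m
\]
is a Dirichlet form. It has a generator $L$, a symmetric Markov semigroup $(P_t)$, which extends to $L^1(\m)$, and an associated conservative diffusion on $\rmH$. Let $\rmR$ be the law of this diffusion started from $\m$, and $X$ the canonical process. The law $\rmR$ is invariant under time reversal.

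The martingale parts $B^\ell$ of the coordinates $X^\ell$ in the Fukushima decomposition are independent standard Brownian motions. We write $\langle v,B\rangle=\sum_\ell v^\ell B^\ell$ for $v\in\HC$. For $u\in\cD(L)$ one has $\dd u(X_s)=Lu(X_s)\dd s+\langle\nabla u(X_s),\dd B_s\rangle$. Consequently, for $f\in L^2(\m)$,
\begin{equation}\label{eq:rep}
f(X_T)=P_Tf(X_0)+\int_0^T\langle\nabla P_{T-s}f(X_s),\dd B_s\rangle\qquad\rmR\text{-a.s.}
\end{equation}
Indeed, for $f\in\cD(L)$ one applies the previous formula to $P_{T-s_i}f$ on the intervals of a partition $(s_i)$ and refines the partition. The general case follows from It\^o's isometry.

From now on the data law $\mu=\rho_0\m$ has finite entropy $\sH(\mu|\m)=\int\rho_0\log\rho_0\,\dd\m$. The forward process has law $\rmP=\rho_0(X_0)\rmR$. We write $\E$ for its expectation and $\|Z\|=(\E|Z|^2)^{1/2}$. The law of $X_t$ is $\mu_t=\rho_t\m$ with $\rho_t=P_t\rho_0$, and we set
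\[
\sH_t=\sH(\mu_t|\m),\qquad I_t=4\int|\nabla\sqrt{\rho_t}|^2\dd\m,\qquad J_t=I_t+6\Lambda\sH_t ,
\]
with $I_t=\infty$ if $\sqrt{\rho_t}\notin\cD(\cE)$. When $I_t<\infty$, the score is $V_t=2\nabla\sqrt{\rho_t}/\sqrt{\rho_t}$ on $\{\rho_t>0\}$ and zero elsewhere, so that $I_t=\|V_t(X_t)\|^2$.

\section{Denoising via almost conservation of the score}\label{sec:score}

By Assumption~\ref{ass:m}(ii) and the entropy inequality, each $x^\ell$ is integrable under every $\mu_t$. For $0<h\le t$ we may thus define, coordinate by coordinate,
\[
\bar V_{t,h}(x)=\frac1h\,\E[X_{t-h}-X_{t+h}\,|\,X_t=x].
\]
By the symmetry of $P_h$, its coordinates are
\begin{equation}\label{eq:vbar}
\bar V_{t,h}^\ell=\frac1h\Bigl(\frac{P_h(x^\ell\rho_{t-h})}{\rho_t}-P_hx^\ell\Bigr).
\end{equation}

\begin{theorem}[Stability and identification of the score]\label{thm:score}
Suppose that Assumption~\ref{ass:m} holds and $\sH_0<\infty$. Let $0<h\le t$ and $\Lambda h<1/3$.
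\begin{enumerate}
\item[(a)] The function $J$ is finite and non-increasing on $(0,\infty)$. Moreover, $\sH_0-\sH_t=\frac12\int_0^tI_s\,\dd s$ and $I_t\le e^{\Lambda t}I_0$.
\item[(b)] Almost surely $\bar V_{t,h}(X_t)\in\HC$, and $h\|\bar V_{t,h}(X_t)\|^2\le3(\sH_{t-h}-\sH_t)$.
\item[(c)] If $t>4h$ and $\delta=2(J_{t-4h}-J_{t+4h})$, then
\begin{align}
\|V_s(X_s)-V_t(X_t)\|&\le19\sqrt\delta\qquad\text{for }|s-t|\le h,\label{eq:stab}\\
\|\bar V_{t,h}(X_t)-V_t(X_t)\|&\le23\sqrt\delta .\label{eq:tweedie}
\end{align}
\item[(d)] If $\m=\cN(0,C)$, then $\|V_s(X_s)-V_t(X_t)\|^2\le I_s-I_t$ for $0<s<t$.
\end{enumerate}
\end{theorem}

Parts (a) and (d) are classical in smooth finite-dimensional settings. We record that (a) implies
\begin{equation}\label{eq:reg}
I_t\le\frac1t\int_0^tJ_s\,\dd s\le\Bigl(\frac2t+6\Lambda\Bigr)\sH_0 .
\end{equation}

\begin{proof}
Steps 1--3 treat the \emph{smooth case}. By this we mean that $\rmH=\R^n$ and $C=\mathrm{Id}$, that $U$ is smooth with $\nabla^2U\ge-\Lambda$ and bounded derivatives of every order at least two, and that $\rho_0\in C_b^\infty$ is bounded away from zero. Then $X$ solves \eqref{eq:fwd} and its time reversal solves \eqref{eq:bwd}. Differentiating the flow shows that $V_t$ and its spatial derivatives are bounded, locally uniformly in $t$.

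\medskip\noindent\textbf{Step 1: the laws $\mu_t$ almost form a geodesic.}
The classical dissipation identities \cite[Chapter 5]{BGL} read
\[
\sH_u'=-\tfrac12I_u,\qquad I_u'=-\int\bigl(|\nabla V_u|_{\mathrm{HS}}^2+\langle V_u,\nabla^2U\,V_u\rangle\bigr)\dd\mu_u .
\]
Hence $I_u'\le\Lambda I_u-\int|\nabla V_u|^2_{\mathrm{HS}}\dd\mu_u$, and
\begin{equation}\label{eq:J}
-J_u'=3\Lambda I_u-I_u'\ge\max\Bigl\{\int|\nabla V_u|_{\mathrm{HS}}^2\,\dd\mu_u,\ |I_u'|+\Lambda I_u\Bigr\}.
\end{equation}
This proves (a).

For (c), put $[\alpha,\beta]=[t-4h,t+4h]$ and $a=e^{\Lambda h}(\max I)^{1/2}$, where extrema are taken over $[\alpha,\beta]$. We have
\[
\max I-\min I\le\int_\alpha^\beta|I'|,\qquad \max I\le\frac1{8h}\int_\alpha^\beta I+\int_\alpha^\beta|I'|,
\]
and $e^{2\Lambda h}-1\le3\Lambda h\le1$. Together with \eqref{eq:J}, these give
\begin{equation}\label{eq:a}
a^2-\min I+\frac\Lambda4\int_\alpha^\beta I\le2\int_\alpha^\beta|I'|+\frac{5\Lambda}8\int_\alpha^\beta I\le\delta .
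\end{equation}

The curve $(\mu_u)$ solves the continuity equation with velocity $-V_u/2$. Let $\alpha\le r<r'\le\beta$ and $p=r'-r$, and let $(A,A')$ be an optimal coupling of $\mu_r$ and $\mu_{r'}$ for the quadratic Wasserstein distance $W_2$. We use three standard facts:
\begin{gather}
W_2^2(\mu_r,\mu_{r'})\le\frac p4\int_r^{r'}I_u\,\dd u\le\frac{p^2}4a^2,\label{eq:speed}\\
\partial_rW_2^2(\mu_r,\mu_{r'})=-\E\langle V_r(A),A-A'\rangle\quad\text{for a.e. }r,\label{eq:der}\\
\E\langle V_r(A),A-A'\rangle\ge\sH_r-\sH_{r'}-\frac\Lambda2W_2^2(\mu_r,\mu_{r'}).\label{eq:hwi}
\end{gather}
The first two are \cite[Theorems 8.3.1 and 8.4.7]{AGS}. The third is the displacement semiconvexity of the entropy \cite{OV,CE}, \cite[Sections 10.1 and 10.4]{AGS}. Since $\sH_r-\sH_{r'}\ge\frac p2\min I$, inequalities \eqref{eq:a}, \eqref{eq:speed} and \eqref{eq:hwi} yield
\begin{equation}\label{eq:angle}
\E\langle V_r(A),A-A'\rangle\ge\frac p2(a^2-\delta).
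\end{equation}
Inserting this in \eqref{eq:der} and integrating from $r$ to $r'$, we get
\begin{equation}\label{eq:lower}
W_2^2(\mu_r,\mu_{r'})\ge\frac{p^2}4(a^2-\delta).
\end{equation}

\medskip\noindent\textbf{Step 2: cheap couplings follow the score.}
Let $(A,A')$ be any coupling of $\mu_r$ and $\mu_{r+p}$, with $p>0$ and both times in $[\alpha,\beta]$. Write $[A,A']=\frac2p(A-A')$, and call the pair \emph{short} if $\|[A,A']\|\le a$. Optimal pairs are short by \eqref{eq:speed}. By \eqref{eq:angle} and $I_r\le a^2$, they also satisfy
\begin{equation}\label{eq:R1}
\|[A,A']-V_r(A)\|^2\le2a^2-2(a^2-\delta)=2\delta .
\end{equation}
Next let $(A,A')$ and $(A',A'')$ be short pairs with the same $p$. Applied to the laws of $A$ and $A''$, \eqref{eq:lower} gives $\|[A,A']+[A',A'']\|^2\ge4(a^2-\delta)$. The parallelogram identity then gives
\begin{equation}\label{eq:R2}
\|[A,A']-[A',A'']\|^2\le4\delta .
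\end{equation}

We claim that every short pair satisfies
\begin{align}
\|[A,A']-V_{r+p}(A')\|&\le(2+\sqrt2)\sqrt\delta&&\text{if }r+2p\le\beta,\label{eq:right}\\
\|[A,A']-V_r(A)\|&\le(4+\sqrt2)\sqrt\delta&&\text{if }r-p\ge\alpha.\label{eq:left}
\end{align}
For \eqref{eq:right}, let $A''$ be the image of $A'$ under the optimal map to $\mu_{r+2p}$. Apply \eqref{eq:R2}, and then \eqref{eq:R1} to $(A',A'')$. For \eqref{eq:left}, let $A^\pm$ be the images of $A$ under the optimal maps to $\mu_{r\pm p}$. By \eqref{eq:R2}, both $[A,A']$ and $[A,A^+]$ are within $2\sqrt\delta$ of $[A^-,A]$. Now apply \eqref{eq:R1} to $(A,A^+)$.

\medskip\noindent\textbf{Step 3: two synchronous couplings.}
Let $s_1\le s_2$ be the times $s,t$ in increasing order. By the mean value theorem and \eqref{eq:J}, there is $r\in(s_1-h,s_1)$ with $\int|\nabla V_r|^2_{\mathrm{HS}}\dd\mu_r\le\delta/h$. Using the Brownian motion that drives $X$, solve for $u\ge r$
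\[
\dd S_u=\tfrac12(V_r-\nabla U)(S_u)\,\dd u+\dd B_u,\qquad S_r=X_r .
\]
This is the Langevin diffusion of $\mu_r$, so it is stationary and reversible with marginal law $\mu_r$. The spectral theorem and $1-e^{-y}\le y$, applied to each coordinate of $V_r$, give
\begin{equation}\label{eq:S}
\|V_r(S_{s_2})-V_r(S_{s_1})\|^2\le(s_2-s_1)\int|\nabla V_r|^2_{\mathrm{HS}}\,\dd\mu_r\le\delta .
\end{equation}
The noise cancels in $S-X$, and $\nabla^2U\ge-\Lambda$. Therefore
\[
|S_u-X_u|\le\frac12\int_r^ue^{\Lambda(u-v)/2}|V_r(S_v)|\,\dd v .
\]
Take $u\in\{s_1,s_2\}$ and $p=u-r<2h$. Then $\|S_u-X_u\|\le\frac p2e^{\Lambda h}\sqrt{I_r}\le\frac p2a$, so $(S_u,X_u)$ is a short coupling of $\mu_r$ and $\mu_u$. Also $r-p\ge\alpha$ and $r+2p\le\beta$. By \eqref{eq:right} and \eqref{eq:left},
\[
\|V_r(S_u)-V_u(X_u)\|\le(6+2\sqrt2)\sqrt\delta\le9\sqrt\delta .
\]
Adding these two bounds to the square root of \eqref{eq:S} proves \eqref{eq:stab}.

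For the second coupling we only need $h\le t$. Solve for $u\in[0,h]$
\[
\dd\bar X_u=\bigl(-\tfrac12\nabla U+V_{t-u}\bigr)(\bar X_u)\,\dd u+\dd B_{t+u},\qquad\bar X_0=X_t .
\]
By time reversal, $(\bar X_0,\bar X_u)$ has the law of $(X_t,X_{t-u})$. Hence $\bar V_{t,h}(X_t)=h^{-1}\E[\bar X_h-X_{t+h}\,|\,X_t]$. The noise cancels again, and
\[
\|\bar X_h-X_{t+h}\|\le e^{\Lambda h/2}\int_{t-h}^t\sqrt{I_u}\,\dd u .
\]
Part (b) follows by the Jensen and Cauchy--Schwarz inequalities, since $2e^{1/3}<3$. If $t>4h$, the same bound says that $(\bar X_h,X_{t+h})$ is short, with $p=2h$. By \eqref{eq:right} and \eqref{eq:stab}, the variable $h^{-1}(\bar X_h-X_{t+h})$ is within $(21+\sqrt2)\sqrt\delta$ of $V_t(X_t)$. Conditioning on $X_t$ gives \eqref{eq:tweedie}.

\medskip\noindent\textbf{Step 4: general noise, bounded densities.}
Let $\m$ satisfy Assumption~\ref{ass:m}. Let $(z^\ell)$ be independent standard Gaussian variables with joint law $\gamma$. Under $\m\otimes\gamma$, let $\m_n=e^{-U_n}\dd y$ be the law of
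\[
\xi_n=(x^\ell+z^\ell/n)_{\ell\le n\wedge\dim\rmH}.
\]
For large $n$, the conditional law of $(x^\ell)_{\ell\le n\wedge\dim\rmH}$ given $\xi_n=y$ is $(n^2-\Lambda)$-strongly log-concave. If $\Sigma(y)$ is its covariance, then $\nabla^2U_n=n^2\mathrm{Id}-n^4\Sigma$. The Brascamp--Lieb inequality $\Sigma\le(n^2-\Lambda)^{-1}$ gives $\nabla^2U_n\ge-\Lambda_n$, where $\Lambda_n=\Lambda n^2/(n^2-\Lambda)\to\Lambda$. The higher derivatives of $U_n$ are multiples of cumulants of the same law, and these are bounded in $y$ by Gaussian concentration. So $\m_n$ belongs to the smooth case.

Let $P^n_t$ be the semigroup of $\m_n$. We view functions in $L^2(\m_n)$, and their gradients, as random variables on $\m\otimes\gamma$ by composing them with $\xi_n$. Gradients take values in $\HC$ through the basis $(e_\ell)$.

Suppose $c\le\rho_0\le1/c$ for some $c>0$. Since $\Cyl$ is dense in $L^2(\m)$, there are probability densities $f_n\in C_b^\infty$ with respect to $\m_n$ such that $c/2\le f_n\le2/c$ and $f_n\to\rho_0$ in $L^2(\m\otimes\gamma)$. By Lemma~\ref{lem:mosco} below, $P_u^nf_n\to\rho_u$ and $\nabla P^n_uf_n\to\nabla\rho_u$ in $L^2$ for every $u>0$. Thanks to the two-sided bounds, the entropies and the Fisher informations converge, and the scores converge in $L^2$. For $0<u<u'$ we have
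\begin{equation}\label{eq:corr}
\E\langle V_u(X_u),V_{u'}(X_{u'})\rangle=\int\langle\nabla\rho_u,P_{u'-u}V_{u'}\rangle\,\dd\m .
\end{equation}
In the corresponding expression for $\m_n$, the first factor converges strongly. The second is bounded in $L^2$ and converges coordinatewise by Lemma~\ref{lem:mosco}. Thus \eqref{eq:stab} passes to the limit.

By the same lemma each coordinate in \eqref{eq:vbar} converges in $L^2$. Fatou's lemma for the sum over $\ell$ then gives (b) and \eqref{eq:tweedie}.

The monotonicity of $J$ passes to the limit. So does the identity $\sH_u-\sH_t=\frac12\int_u^tI$ for $u>0$, with domination supplied by \eqref{eq:reg}. It extends to $u=0$, because $\sH_u\to\sH_0$ by Jensen's inequality and lower semicontinuity. If $\rho_0\in\Cyl$, we may take $f_n$ proportional to $\rho_0$, and we also obtain $I_t\le e^{\Lambda t}I_0$.

Finally, if $\m=\cN(0,C)$, then $\nabla P_u=e^{-u/2}P_u\nabla$ on $\cD(\cE)$. So \eqref{eq:corr} equals $e^{(u'-u)/2}I_{u'}\ge I_{u'}$, which gives (d).

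\medskip\noindent\textbf{Step 5: finite entropy.}
Write $\Ent(g)=\int g\log(g/\!\int g\,\dd\m)\,\dd\m$ and fix $u>0$. For bounded $g\ge0$, apply \eqref{eq:reg} to a multiple of $g+\eta$ and let $\eta\downarrow0$. With the convention $0/0=0$, this gives
\begin{equation}\label{eq:hom}
\int\frac{|\nabla P_ug|^2}{P_ug}\,\dd\m\le\Bigl(\frac2u+6\Lambda\Bigr)\Ent(g).
\end{equation}
Let $\rho^j=\rho_0\wedge j+1/j$ and $q_j=P_u\rho^j$. Then $q_j\to\rho_u$ almost everywhere and in $L^1$. For $i<j$ put $g_{ij}=\rho_0\wedge j-\rho_0\wedge i$, so that
\[
2\nabla\sqrt{q_j}=\frac{\nabla P_u(\rho_0\wedge i)}{\sqrt{q_j}}+\frac{\nabla P_ug_{ij}}{\sqrt{q_j}} .
\]
Since $q_j\ge P_u(\rho_0\wedge i)$, the first term converges in $L^2$ as $j\to\infty$, by \eqref{eq:hom} and dominated convergence. Since $q_j\ge P_ug_{ij}$, the second has squared norm at most $(2/u+6\Lambda)\Ent(g_{ij})$. This tends to zero as $i\to\infty$, uniformly in $j$, because $g_{ij}\le\rho_0\mathbf 1_{\{\rho_0>i\}}$ and $\sH_0<\infty$. Hence $(\nabla\sqrt{q_j})$ is a Cauchy sequence, and
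\begin{equation}\label{eq:trunc}
\sqrt{P_u\rho^j}\to\sqrt{\rho_u}\quad\text{in }\cD(\cE)\quad\text{for every }u>0 .
\end{equation}

Apply Step 4 to $\rho^j$, normalized by a constant that tends to one. The Fisher informations at positive times converge by \eqref{eq:trunc}. The entropies at all times converge because $P_u\rho^j\le\rho_u+1$. The first two claims of (a) follow as in Step 4.

Along a subsequence, the scores at time $u$ converge $\mu_u$-almost everywhere. The coordinates \eqref{eq:vbar} likewise converge $\mu_t$-almost everywhere, since $x^\ell P_{t-h}\rho^j\to x^\ell\rho_{t-h}$ in $L^1(\m)$. Fatou's lemma under $\rmR$ now gives (b), (c) and (d).

It remains to prove $I_t\le e^{\Lambda t}I_0$ when $I_0<\infty$. Take $w_j\in\Cyl$ converging to $\sqrt{\rho_0}$ in $\cD(\cE)$. Step 4 applies to $w_j^2+1/j$, whose square root has gradient bounded by $|\nabla w_j|$. The claim follows from the lower semicontinuity of $\cE$ on $L^2(\m)$.
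\end{proof}

\begin{remark}
At every continuity point $t$ of $J$, hence for all but countably many $t$, \eqref{eq:tweedie} shows that $\bar V_{t,h}\to V_t$ in $L^2(\mu_t;\HC)$ as $h\downarrow0$. For Gaussian noise $\E[X_{t+h}|X_t]=e^{-h/2}X_t$, and the identity of \cite[Section 3]{Gre} says that $\bar V_{t,h}=\frac2h\sinh(\frac h2)V_t$. Its proof uses the exact commutation of $\nabla$ with the OU semigroup, which has no analogue for our measures.
\end{remark}

We now prove the approximation result used in Step 4, keeping the notation of that step.

\begin{lemma}\label{lem:mosco}
Let $f_n\in L^2(\m_n)$ converge to $f\in L^2(\m)$ in $L^2(\m\otimes\gamma)$. Then $P^n_tf_n\to P_tf$ and $\nabla P^n_tf_n\to\nabla P_tf$ in $L^2(\m\otimes\gamma)$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $(\cdot,\cdot)$ be the scalar product of $L^2(\m\otimes\gamma)$, and put $(u,v)_1=(u,v)+\frac12(\nabla u,\nabla v)$. Let $G=(1-L)^{-1}$, let $G_n$ be the corresponding operator for $\m_n$, and put $u=Gf$ and $u_n=G_nf_n$. Since $(u_n,u_n)_1=(f_n,u_n)$, the sequence $(u_n,u_n)_1$ is bounded.

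For $\varphi\in\Cyl$, let $\varphi_n$ be the same function evaluated at $\xi_n$. Then $\varphi_n\to\varphi$ and $\nabla\varphi_n\to\nabla\varphi$ in $L^2$, so
\[
(u_n,\varphi)_1=(u_n,\varphi_n)_1+o(1)=(f_n,\varphi_n)+o(1)\longrightarrow(f,\varphi)=(u,\varphi)_1 .
\]
By density, $(u_n,u)_1\to(u,u)_1$.

Let $\bar u_n$ be the average of $u_n$ over $z$. It belongs to $\cD(\cE)$, and its gradient is the average of $\nabla u_n$. This is clear for functions in $C_b^\infty$, and extends by Jensen's inequality and the closedness of $\nabla$. Therefore
\[
(u_n,u_n)_1=(f,\bar u_n)+o(1)=(u,\bar u_n)_1+o(1)=(u,u_n)_1+o(1).
\]
It follows that $(u_n-u,u_n-u)_1\to0$. That is, $G_nf_n\to Gf$ together with the gradients.

By iteration and the Weierstrass theorem, $\psi(G_n)f_n\to\psi(G)f$ in $L^2$ for every continuous $\psi$ on $[0,1]$. Take $\psi(y)=y^{-1}e^{t(1-1/y)}$, with $\psi(0)=0$. Then $P_t=G\psi(G)$, and one more application of the resolvent convergence finishes the proof.
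\end{proof}

We shall also need the following form of the time-reversal formula of \cite{CCGL}. By reversibility, the law of $(X_{T-s})_{s\le T}$ under $\rmP$ is $\bP=\rho_0(X_T)\rmR$.

\begin{corollary}\label{cor:rev}
Under $\bP$, the processes $\bar B^\ell_s=B^\ell_s-\int_0^sV^\ell_{T-u}(X_u)\,\dd u$ are independent Brownian motions on $[0,T]$, for the filtration of $X$.
\end{corollary}

\begin{proof}
Let $s<s'\le T$ and let $F$ be a bounded function of the path up to time $s$. With $\rho^j$ as in Step 5, formula \eqref{eq:rep} gives
\[
\E_\rmR\bigl[\rho^j(X_T)F\,(B^\ell_{s'}-B^\ell_s)\bigr]=\int_s^{s'}\E_\rmR\bigl[F\,\partial_\ell P_{T-u}\rho^j(X_u)\bigr]\dd u .
\]
The left side converges by domination, since $\rho_0(X_T)|B^\ell_{s'}-B^\ell_s|$ is integrable by the entropy inequality. On the right side, $\nabla P_t\rho^j\to\rho_tV_t$ in $L^1$ by \eqref{eq:trunc}, and the $L^1$ norms are $O(1+t^{-1/2})$ uniformly in $j$ by \eqref{eq:hom}. The limiting identity says that $\bar B^\ell$ is a $\bP$-martingale. Since $\bP\ll\rmR$, its brackets are those of $B$, and L\'evy's theorem applies.
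\end{proof}

\section{Score approximation and sampling scheme}\label{sec:scheme}

Fix a grid of forward times $0=t_0<\dots<t_M=T$, and put $h_k=t_k-t_{k-1}$.

\emph{Training.} Run the noising dynamics from the data samples. For each $k$, fit a measurable map $g_k\colon\rmH\to\HC$ by regressing $(X_{t_k-h_k}-X_{t_k+h_k})/h_k$ on $X_{t_k}$. The target of this regression is $\bar V_{t_k,h_k}$, and it involves neither the transition density nor derivatives of the potential. Any estimator of $V_{t_k}$ itself may be used instead.

\emph{Sampling.} Draw a point from $\m$. For $k=M,\dots,1$, evaluate $g_k$ at the current point, and run the noising dynamics for a time $h_k$ with this vector added as a constant drift.

For non-smooth $\m$, adding a drift is understood as in Girsanov's theorem. Put
\[
Z_k=\exp\Bigl(\bigl\langle g_k(X_{T-t_k}),B_{T-t_{k-1}}-B_{T-t_k}\bigr\rangle-\frac{h_k}2|g_k(X_{T-t_k})|^2\Bigr).
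\]
Under $\rmR$, each $Z_k$ has conditional mean one given the path up to time $T-t_k$. Hence $\rmQ=Z_M\cdots Z_1\,\rmR$ is a probability measure. It is the law of the sampler, and $\hat\mu$ is the law of $X_T$ under $\rmQ$. In the smooth case, $\rmQ$ is the law of the solution of
\[
\dd\hat X_s=\bigl(-\tfrac12\nabla U(\hat X_s)+g_k(\hat X_{T-t_k})\bigr)\dd s+\dd B_s,\qquad s\in[T-t_k,T-t_{k-1}].
\]
For $\m=\cN(0,C)$ it is the law of the approximate backward equation of \cite[Section 4]{Gre}. As in that paper, the noising dynamics is integrated exactly between grid points.

\subsection{Non-Gaussian noise for spherical random fields}\label{sec:sphere}
Let $\rmH=L^2(\mathbb S^2)$ and let $C=(1-\Delta_{\mathbb S^2})^{-2b}$, with $b>1/2$, be a Whittle--Mat\'ern covariance. The following measures satisfy Assumption~\ref{ass:m}. In each case (iii) follows from the criterion recalled after that assumption.

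\emph{Laplace coefficients.} Let the $x^\ell$ be independent with density $\frac12e^{-|y|}$. Then $\Lambda=0$, and $\m$ is singular with respect to $\cN(0,C)$. During a sampling step the coefficients are independent Brownian motions with a two-valued drift, whose transition density is explicit \cite{KaS}. The Poincar\'e inequality tensorizes and gives $\sH_T\le e^{-T/4}\,\mathrm{Var}_\m(\rho_0)$.

\emph{Convex penalties and constraints.} Let $\m\propto e^{-\Psi}\cN(0,C)$, where $\Psi\colon\rmH\to[0,\infty]$ is convex, lower semicontinuous, and finite with positive probability. This includes conditioning on a closed convex set. By Pr\'ekopa's theorem the marginals are $1$-strongly log-concave, so we may take $\Lambda=0$. Their logarithmic Sobolev inequality extends from $\Cyl$ to $\cD(\cE)$ and reads $\sH_t\le I_t/2$. Hence $\sH_T\le e^{-T}\sH_0$.

\emph{Double wells.} Let $\m\propto e^{-\Psi}\cN(0,C)$ with $\Psi(x)=\int_{\mathbb S^2}(x^2-1)^2$. The function $\Psi+2\|\cdot\|_\rmH^2$ is convex. Take $\Lambda=4\max_\ell C_\ell$. The measure $\exp(-\frac\Lambda2\sum_{\ell\le n}(x^\ell)^2)\,\m$ is log-concave as soon as $4C_\ell<1$ for all $\ell>n$, which gives (i).

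\section{Convergence results for the whole random field}\label{sec:conv}

We make the usual mean-square assumption on the learned maps, allowing either of the two training targets.

\begin{assumption}\label{ass:score}
With $v_k=V_{t_k}$ for all $k$, or with $v_k=\bar V_{t_k,h_k}$ for all $k$,
\[
\sum_{k=1}^Mh_k\,\|g_k(X_{t_k})-v_k(X_{t_k})\|^2\le T\varepsilon^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:m} and~\ref{ass:score} hold and $\sH_0<\infty$. Let $h>0$ and $\kappa\in[0,1/8]$, and suppose that $h_k\le h+\kappa t_{k-1}$ and $\Lambda h_k<1/3$ for all $k$. Then
\[
\sH(\mu|\hat\mu)\le\sH_T+T\varepsilon^2+KD,\qquad D=\sH_0-\sH_h+(\kappa+\Lambda h+\Lambda\kappa T)\,\sH_0 ,
\]
where $K$ is a universal constant; $K=5\cdot10^5$ is admissible. If $\m=\cN(0,C)$ and $v_k=V_{t_k}$, one can take $\Lambda=0$ and $K=2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:score}(a,b) and Assumption~\ref{ass:score}, each $g_k(X_{t_k})$ is square integrable. Express $\log Z_k$ through the Brownian motions of Corollary~\ref{cor:rev}. The martingale term has mean zero under $\bP$, so that, in forward time,
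\[
\E_{\bP}[\log Z_k]=\int_{t_{k-1}}^{t_k}\E\Bigl[\langle g_k(X_{t_k}),V_s(X_s)\rangle-\tfrac12|g_k(X_{t_k})|^2\Bigr]\dd s .
\]
We have $\sH(\bP|\rmQ)=\sH_0-\sum_k\E_{\bP}[\log Z_k]$ and $\sH_0=\sH_T+\frac12\int_0^TI_s\,\dd s$. Completing the square and using the data processing inequality,
\[
\sH(\mu|\hat\mu)\le\sH(\bP|\rmQ)=\sH_T+\frac12\sum_k\int_{t_{k-1}}^{t_k}\|V_s(X_s)-g_k(X_{t_k})\|^2\dd s .
\]
By Assumption~\ref{ass:score}, this is at most $\sH_T+T\varepsilon^2+\sum_kE_k$, where
\[
E_k=\int_{t_{k-1}}^{t_k}\|V_s(X_s)-v_k(X_{t_k})\|^2\dd s .
\]
We estimate early and late steps separately. Note that Theorem~\ref{thm:score}(a) gives
\begin{equation}\label{eq:D}
\int_0^hJ_s\,\dd s+\kappa\int_0^TJ_s\,\dd s\le6D .
\end{equation}

Consider first the steps with $t_{k-1}<10h$. They end before time $13h$. For either choice of $v_k$, Theorem~\ref{thm:score}(a,b) gives $h_k\|v_k(X_{t_k})\|^2\le\frac32\int_{t_{k-1}}^{t_k}J$, and hence $E_k\le5\int_{t_{k-1}}^{t_k}J$. Since $J$ is non-increasing, these steps contribute at most $65\int_0^hJ\le390D$.

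Now consider the steps with $t_{k-1}\ge10h$, if there are any. For $s\in[t_{k-1},t_k]$ we have $h_k\le h+\kappa s$. Therefore
\begin{align*}
t_k-4h_k&\ge\phi(s):=(1-4\kappa)s-4h\ge h,\\
t_k+4h_k&\le\psi(s):=(1+5\kappa)s+5h .
\end{align*}
By \eqref{eq:stab} and \eqref{eq:tweedie}, the integrand of $E_k$ is at most $2\cdot42^2\,(J_{\phi(s)}-J_{\psi(s)})$. Put $\tilde J=J\mathbf 1_{[0,T]}$. We have $\phi(T)\le T\le\psi(T)$ and $\psi(10h)\le22h$. Changing variables,
\begin{align*}
\int_{10h}^T(J_{\phi(s)}-J_{\psi(s)})\,\dd s
&\le(1+8\kappa)\int_h^\infty\tilde J-(1-5\kappa)\int_{22h}^\infty\tilde J\\
&\le21\int_0^hJ+13\kappa\int_0^TJ\le126D,
\end{align*}
where the last inequality is \eqref{eq:D}. Altogether $\sum_kE_k\le(390+2\cdot42^2\cdot126)D\le5\cdot10^5D$.

In the Gaussian case we use Theorem~\ref{thm:score}(d) instead. Since $t_k\le(1+\kappa)s+h$ for $s\in[t_{k-1},t_k]$,
\[
\sum_kE_k\le\int_0^\infty\bigl(I_s-I_{(1+\kappa)s+h}\bigr)\dd s\le\int_0^hI+\kappa\int_0^\infty I\le2D .\qedhere
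\]
\end{proof}

On uniform grids ($\kappa=0$), $D\to0$ as $h\downarrow0$ for every data law of finite entropy. Finite Fisher information gives rates.

\begin{corollary}\label{cor:rates}
Suppose that Assumptions~\ref{ass:m} and~\ref{ass:score} hold and that $\sH_0,I_0\in(0,\infty)$. Let $K$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] On the uniform grid of step $h$, with $\Lambda h<1/3$,
\[
\sH(\mu|\hat\mu)\le\sH_T+T\varepsilon^2+Kh\,(I_0+\Lambda\sH_0).
\]
In the Gaussian case of Theorem~\ref{thm:main}, $\sH(\mu|\hat\mu)\le e^{-T}\sH_0+T\varepsilon^2+hI_0$.
\item[(ii)] Let $\Lambda=0$, $\lambda=\log(1+TI_0/\sH_0)$ and $M\ge9\lambda$. On the grid $t_k=(e^{k\lambda/M}-1)\sH_0/I_0$,
\[
\sH(\mu|\hat\mu)\le\sH_T+T\varepsilon^2+\frac{2K\lambda\,\sH_0}{M}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:score}(a), $\sH_0-\sH_h\le\frac h2e^{\Lambda h}I_0$. Taking $\kappa=0$ gives (i); in the Gaussian case we also use $\sH_T\le e^{-T}\sH_0$. For (ii), take $\kappa=e^{\lambda/M}-1\le\frac{9\lambda}{8M}\le\frac18$ and $h=\kappa\sH_0/I_0$. Then $h_k=h+\kappa t_{k-1}$ and $D\le\frac32\kappa\sH_0\le2\lambda\sH_0/M$.
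\end{proof}

For Gaussian $\m$, entropy and Fisher information decrease under projection onto finitely many modes \cite[Section 5]{Gre}. Part (i), applied on the span of these modes, therefore implies \eqref{eq:greco}.

We close with two examples on $\rmH=\R$, with $C=1$ and exact scores $g_k=V_{t_k}$.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{enumerate}
\item[(i)] For every $h>0$ there are a log-concave $\m$ and a law $\mu\ne\m$ such that $\sH_T\to0$ as $T\to\infty$, while $\sH(\mu|\hat\mu)\ge hI_0/34$ on every uniform grid of step $h$.
\item[(ii)] For every grid there are a measure $\m$ satisfying Assumption~\ref{ass:m}(ii,iii) and a law $\mu$ such that $I_0\le1/2$ and $\sH_t\le e^{-t}/4$ for all $t$, while $\sH(\mu|\hat\mu)\ge1/9$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\m=\cN(0,h)$ and $\mu=\cN(1,h)$. Then $V_t=h^{-1}e^{-t/(2h)}$ and $I_0=h^{-2}$. With $q=e^{-1/2}$, the output is Gaussian with variance $h$ and mean
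\[
2(1-q)\sum_{k=1}^Mq^{2k-1}\le\frac{2q}{1+q}=1-\tanh\tfrac14 .
\]
Hence $\sH(\mu|\hat\mu)\ge\tanh^2(\frac14)/(2h)\ge hI_0/34$.

(ii) For small $\theta>0$, let $\m$ have a density $w$ on $[-2\theta,2\theta]$ proportional to $\tan^2\theta$ for $|x|<\theta$ and to $1$ elsewhere. The central interval has mass $\sin^2\theta$. Define
\[
f(x)=\begin{cases}\cot\theta\,\sin x,&|x|\le\theta,\\ \operatorname{sign}(x)\cos(2\theta-|x|),&\theta<|x|\le2\theta.\end{cases}
\]
Both $f$ and $wf'$ are continuous, $f'(\pm2\theta)=0$, and $f''=-f$ away from $\pm\theta$. Thus $Lf=-f/2$ and $\int f'^2\dd\m=\int f^2\dd\m$. Moreover $|f|\le1$ and $\int|f'|\,\dd\m\le2\theta$.

Take $\rho_0=1+f/2$, so that $\rho_t=1+e^{-t/2}f/2\ge1/2$. Then $I_0\le1/2$, $\sH_t\le\mathrm{Var}_\m(\rho_t)\le e^{-t}/4$, and $|V_t|\le|f'|$. Conditionally on the past, $Z_k$ is the likelihood ratio of a Gaussian shift, so Pinsker's inequality gives $\E_\rmR|Z_k-1|\le\sqrt{h_k}\int|V_{t_k}|\,\dd\m$. Write
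\[
Z_M\cdots Z_1-1=\sum_k(Z_k-1)Z_{k-1}\cdots Z_1 .
\]
The factors $Z_{k-1},\dots,Z_1$ come later in time than $Z_k$ and have conditional mean one. Hence
\[
\Bigl\|\frac{\dd\hat\mu}{\dd\m}-1\Bigr\|_{L^1(\m)}\le2\theta\sum_k\sqrt{h_k}\longrightarrow0\qquad\text{as }\theta\downarrow0 .
\]
On the other hand $\|\rho_0-1\|_{L^1(\m)}\to1/2$. By Pinsker's inequality, $\liminf_{\theta\downarrow0}\sH(\mu|\hat\mu)\ge1/8$.
\end{proof}

\end{document}
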